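\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ft}{\widetilde f}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{Minimax Limits of Sample Recycling for Nested Simulation\\ in the Multi-Asset Black--Scholes Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

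\begin{document}
\maketitle

\begin{abstract}
Sample recycling replaces the inner simulations of a nested procedure by one i.i.d.\ pool of $m$ outputs. For a fixed model, under moment and density conditions, its mean squared error (MSE) is known to be $\cO(1/m)$.
We determine how large the pool must be when the number $d$ of assets is large, allowing any sampling density and any estimator.
The setting is the Black--Scholes model with risk horizon $\tau$, maturity $T$, and a black-box terminal loss with second moment at most one.
As $d\to\infty$, the smallest pool that guarantees root MSE $\eps$ has size $d^{\kappa}$ with $\kappa=c\log(1/\eps)/\log(T/\tau)+\cO(1)$.
Here $c=1/2$ for every non-affine risk function with a bounded second derivative, and $c=1$ for the hockey-stick function.
For the indicator function, under a bound on the loss density, we prove the lower bound with $c=1$ and the upper bound with some $c\le 3/2$.
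Thus no recycling procedure has a budget polynomial in $d$ and $1/\eps$, yet the exponential cost of likelihood ratio weighting can be avoided.
For the quadratic risk function, bounded losses and $\tau\le T/2$, the rate $1/m$ is attainable with a dimension-free constant if and only if $d=\cO((T/\tau)^4)$. The likelihood ratio estimator requires $d=\cO(T/\tau)$.
\\
\emph{Key words}: nested simulation, sample recycling, minimax lower bound, curse of dimensionality, Wiener chaos
\end{abstract}

\section{Introduction}

A \textit{nested estimation} problem asks for a quantity of the form
\begin{equation}\label{eq:rho}
\rho=\E[g(L(X))],\qquad L(X)=\E[H(Y)\mid X].
\end{equation}
In portfolio risk measurement, the scenario $X$ is the state of the market at a risk horizon $\tau$, and $H(Y)$ is the discounted loss at maturity $T$. The risk function $g$ is typically quadratic, a hockey stick, or an indicator.
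The cost of a procedure is the number of times it evaluates the simulation model $H$.

Standard nested simulation draws a separate batch of inner samples in each scenario. With a budget of $\Gamma$ evaluations its MSE is of order $\Gamma^{-2/3}$ \citep{gordy}. Multilevel methods bring this close to $\Gamma^{-1}$ \citep{giles}, and \cite{nguyen} gives lower bounds for procedures that sample scenarios repeatedly and adaptively.

Another line of work shares outputs among scenarios, through regression \citep{broadie}, kernel smoothing \citep{hong}, or likelihood ratios \citep{fengsong,fengliuzhang}.
Our starting point is the green nested simulation (GNS) procedure of \cite{zhang}. It draws a single i.i.d.\ pool of $m$ inner samples, independently of the scenarios, and reweights this pool for every scenario.
Under moment and density conditions, \cite{zhang} prove that its MSE is $\cO(m^{-1})$, an order that does not involve the dimension.
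Their analysis fixes the model and lets $m\to\infty$. It leaves open how large $m$ must be in a high-dimensional model, and how much a better sampling density or a better use of the pool could help.
Importance sampling is known to need a sample size exponential in a relative entropy \citep{chatterjee}, but this concerns one way of estimating $L(x)$ and does not limit all estimators of $\rho$.

In this article we study these questions in the Black--Scholes model with $d$ assets, for losses that are unknown functions of the terminal prices with $\E[H(Y)^2]\le1$. Write $\ell=\log(1/\eps)/\log(T/\tau)$. Our contributions are as follows.
\begin{enumerate}
\item We prove lower bounds for \emph{every} sampling density and \emph{every} estimator. As $d\to\infty$, a worst-case root MSE (RMSE) of $\eps$ requires $d^{\ell/2-\cO(1)}$ inner samples for any non-affine smooth risk function. It requires $d^{\ell-\cO(1)}$ for the hockey-stick function, and for the indicator function under a density bound. Standard nested simulation needs only $\cO(\eps^{-4})$ samples for the hockey stick in every dimension, so the obstruction is caused by pooling.
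\item We show that the smooth and hockey-stick exponents are attained, up to the $\cO(1)$ terms. For the quadratic function we find the exact limit of the minimax RMSE: it is $\frac12(\tau/T)^k$ whenever $d^{(k-1)/2}\ll m\ll d^{k/2}$. For the indicator function our exponents differ by a factor that is at most $3/2$ and tends to $1$ as $\tau/T\to0$.
\item We show that $d^{\ell+\cO(1)}$ samples suffice to estimate the entire loss distribution within $\eps$ in Wasserstein distance. Estimating the function $L$ within $\eps$ in $L^2$, as proxy methods try to do, needs $d^{2\ell-\cO(1)}$.
\item For the quadratic function, $|H|\le1$ and $\tau\le T/2$, we identify the range of dimensions in which the rate $m^{-1}$ can hold with a uniform constant. It is $d=\cO((T/\tau)^4)$, whereas GNS is confined to $d=\cO(T/\tau)$.
\end{enumerate}

The closest earlier results are in statistics. The variance explained by a \emph{linear} function of $d$ Gaussian covariates can be estimated from about $\sqrt d$ samples \citep{dicker,kong18}, and not from fewer \citep{verzelen}. This is essentially the first step, $k=1$, of our result for the quadratic function. Our estimator for that function is a U-statistic of the classical type \citep{bickel}. \cite{ghorbani} found steps at $m=d^k$ in the error of high-dimensional kernel regression.

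The main difficulty here lies with non-polynomial $g$. We must estimate the law of a Gaussian polynomial from far too few samples to learn the polynomial itself. The method of moments does not apply directly, because the cube of a normal variable is already moment-indeterminate \citep{berg}.
Such laws have been studied through structural decompositions \citep{de,herry,assaad}. We use instead a short approximation lemma (Lemma~\ref{lem:approx}), which adjoins to the polynomial the quadratic variations of its successive derivatives.
The lemma reduces the problem to graph-indexed tensor contractions \citep[see][]{kunisky}. We estimate these by U-statistics, as \cite{kong17} did for cycles.

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:lower} develops the lower bounds. Section~\ref{sec:low} treats the low-degree part of $L$, and Section~\ref{sec:main} derives the minimax results. Section~\ref{sec:canon} concerns the rate $m^{-1}$, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

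\section{A Minimax Framework for Sample Recycling}\label{sec:model}

\subsection{Asset Model and Risk Functions}

Let $d$ assets follow the Black--Scholes model with an invertible volatility matrix, driven by a standard Brownian motion $B$. The drift is the real-world one up to time $\tau$ and the risk-free rate afterwards. The prices at times $\tau$ and $T$ are then one-to-one functions of $X=B_\tau/\sqrt\tau$ and $Y=B_T/\sqrt T$. We put $s=\tau/T\in(0,1)$ and assume the following throughout.

\begin{assumption}\label{assm}
\begin{enumerate}[label=(\Roman*)]
\item $X\sim\cN(0,I_d)$, and the conditional density $f(y|X)$ of $Y$ is that of $\cN(\sqrt s\,X,(1-s)I_d)$.
\item $H:\R^d\to\R$ is a Borel function with $\E[H(Y)^2]\le1$.
\end{enumerate}
\end{assumption}

As in \cite{zhang}, we consider three classes of risk functions.
\begin{enumerate}
\item \textbf{Smooth function}: $g$ is twice differentiable, $|g''|\le C_g$, and $g$ is not affine. The \emph{quadratic} function is $g(x)=x^2$.
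\item \textbf{Hockey-stick function}: $g(x)=\max\{x,0\}$.
\item \textbf{Indicator function}: $g(x)=\1\{x\ge0\}$. In this case only, we also require $L(X)$ to have a density bounded by a fixed constant $C_L\ge3/s$.
\end{enumerate}
A loss $H$ that meets these requirements is called \emph{admissible}, and $\rho(H)$ denotes its risk \eqref{eq:rho}.

Let $\gamma$ be the standard Gaussian measure on $\R^d$, $\varphi$ its density, and $\|\cdot\|_q$ the $L^q$ norm. The letter $\xi$ denotes a standard normal variable. Write $KH=L$, and let $H=\sum_{j\ge0}H_{(j)}$ be the decomposition of $H$ by Hermite degree. By Mehler's formula,
\begin{equation}\label{eq:mehler}
L=\sum_{j\ge0}L_{(j)},\qquad L_{(j)}=s^{j/2}H_{(j)},\qquad \|L-L_{\le i}\|_2\le s^{(i+1)/2},
\end{equation}
where $L_{\le i}=\sum_{j\le i}L_{(j)}$. We also use Nelson's hypercontractive inequality \citep[Chapter 5]{janson}: for $1<p\le q<\infty$ and $0\le r\le\sqrt{(p-1)/(q-1)}$,
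\begin{equation}\label{eq:nelson}
\Big\|\sum_j r^jH_{(j)}\Big\|_q\le\|H\|_p .
\end{equation}
In particular, $\|P\|_q\le(q-1)^{i/2}\|P\|_2$ for $q\ge2$ and any polynomial $P$ of degree at most $i$.

\subsection{Recycling Procedures}

\begin{definition}\label{def:proc}
A \emph{recycling procedure} with budget $m$ draws $Y_1,\dots,Y_m$ i.i.d.\ from a deterministic density $\ft$ on $\R^d$, and returns a possibly randomized function $\widehat\rho$ of $(Y_j,H(Y_j))_{j\le m}$. The density and the function may depend on $d,m,s,g$, but not on $H$. We define
\[
R(d,m)=\inf_{\ft,\widehat\rho}\ \sup_{H\text{ admissible}}\big(\E[(\widehat\rho-\rho(H))^2]\big)^{1/2},\qquad m^*(d,\eps)=\inf\{m:R(d,m)\le\eps\}.
\]
\end{definition}

Outer scenarios and likelihood ratios are free of charge. The definition covers the GNS estimator with any number $n$ of scenarios,
\[
\rho_{mn}=\frac1n\sum_{i=1}^n g\Big(\frac1m\sum_{j=1}^mH(Y_j)\,w(X_i,Y_j)\Big),\qquad w(x,y)=\frac{f(y|x)}{\ft(y)} .
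\]
It also covers regression, kernel and mesh estimators that use one inner sample in each of $m$ i.i.d.\ scenarios, because $X_j$ can be simulated from its conditional law given $Y_j$. It does not cover designs that cluster inner samples around sampled scenarios, such as that of \cite{fengsong}.

Three elementary benchmarks help to place our results.
\begin{itemize}
\item For the hockey-stick function, standard nested simulation with $n$ scenarios and $m'$ inner samples per scenario has RMSE at most $n^{-1/2}+m'^{-1/2}$ for every $d$. This holds because $g$ is $1$-Lipschitz.

\item GNS needs an exponential budget for every positive $\ft$. Take $g(x)=x^2$ and $H\equiv1$, so that the bias is $(\E[w(X_1,Y_1)^2]-1)/m$. This second moment equals $\E[w(X,Y)]$ under the joint law of Assumption~\ref{assm}. By Jensen's inequality it is at least $\exp\E[\log w(X,Y)]$. The exponent is the mutual information $-\frac d2\log(1-s)$ plus the relative entropy of $\varphi$ with respect to $\ft$. Hence
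\begin{equation}\label{eq:gns}
\mathrm{Bias}[\rho_{mn}]\ge\frac{(1-s)^{-d/2}-1}{m}.
\end{equation}

\item Any estimator of the function $L$ from a pool has worst-case error
\begin{equation}\label{eq:learn}
\E\|\widehat L-L\|_2^2\ge s^k\Big(1-m\Big/\binom dk\Big),\qquad 1\le k\le d,
\end{equation}
over $\|H\|_2\le1$. To see this, draw $H$ uniformly from the unit sphere in the span of the multilinear monomials of degree $k$. The pool reveals only the projection of $H$ on a subspace of dimension at most $m$. By symmetry, the orthogonal component has conditional mean zero.
\end{itemize}

In Sections~\ref{sec:lower}--\ref{sec:main}, limits are taken as $d\to\infty$ with $s$ fixed and $m=m(d)$. We write $m\ll d^\kappa$ if $m/d^\kappa\to0$, and $m\gg d^\kappa$ if $m/d^\kappa\to\infty$.

\section{Lower Bound Analysis for Arbitrary Sampling Densities}\label{sec:lower}

We construct two random losses that a small pool cannot tell apart. One contains a random polynomial of degree $k$, which survives in $L$ with amplitude $s^{k/2}$. The other oscillates so fast that the conditional expectation removes it.

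For $1\le k\le d$, let $D=\binom dk$ and
\[
G(y)=D^{-1/2}\sum_{S\subseteq\{1,\dots,d\},\,|S|=k}\xi_S\prod_{i\in S}y_i ,
\]
where the $\xi_S$ are i.i.d.\ standard normal. Put $c(y,y')=\E[G(y)G(y')]$ and $v(y)=c(y,y)$. Then $KG=s^{k/2}G$, and
\begin{equation}\label{eq:cov}
\int v\dd\gamma=1,\qquad \iint c^2\dd\gamma\dd\gamma=\frac1D,\qquad \int v^2\dd\gamma\le\beta:=e^{2k^2/d}.
\end{equation}
The first two relations follow from orthonormality of the monomials. For the third, let $S,S'$ be independent uniform $k$-subsets. Then $\int v^2\dd\gamma=\E[3^{|S\cap S'|}]=\E\sum_{J\subseteq S}2^{|J|}\1\{J\subseteq S'\}\le(1+2k/d)^k$.

For $\eta>0$, cut $\R^d$ into the slabs $C_i=\{i\eta\le y_1<(i+1)\eta\}$, $i\in\mathbb Z$, so that $\gamma(C_i)\le\eta$. Let $N$ be constant on each slab, with i.i.d.\ standard normal values that are independent of $G$. For any Borel set $A$, and for $N'=N$ or $N'=\sgn N$, inequality \eqref{eq:nelson} with $p=1+s$ and $q=2$ gives
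\begin{equation}\label{eq:noise}
\E\|K(\1_AN')\|_2^2=\sum_i\|K\1_{A\cap C_i}\|_2^2\le\sum_i\gamma(C_i)^{2/(1+s)}\le\eta^{(1-s)/(1+s)}.
\end{equation}

A sampling density could try to detect $G$ by concentrating on a small region, so we set the loss to zero there. Given $\ft$ and $\lambda,M>0$, let
\[
A=\{\ft\le M\varphi\},\qquad V^0=\1_A(1+\lambda^2v)^{1/2}N,\qquad V^1=\1_A(\lambda G+N).
\]
Note that $\gamma(A^c)\le1/M$ for every $\ft$.

\begin{lemma}\label{lem:tv}
Let $Y_1,\dots,Y_m$ be i.i.d.\ from $\ft$ and independent of $(G,N)$. For all sufficiently small $\eta$, the total variation distance between the laws of $(Y_j,V^0(Y_j))_{j\le m}$ and $(Y_j,V^1(Y_j))_{j\le m}$ is at most $M\lambda^2m/\sqrt D$.
\end{lemma}

\begin{proof}
The probability that two of the $Y_j$ share a slab tends to $0$ with $\eta$. Condition on points that lie in distinct slabs. The values of $V^1$ at the points in $A$ form a centered Gaussian vector with covariance $\Sigma_1=I+\lambda^2(c(Y_i,Y_j))_{ij}$. For $V^0$ the covariance is the diagonal part $\Sigma_0$ of $\Sigma_1$.

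Let $\Delta=\Sigma_1-\Sigma_0$. The two relative entropies between these Gaussian laws add up to $\frac12\mathrm{tr}(\Sigma_0^{-1}\Delta\Sigma_1^{-1}\Delta)$. This is at most $\frac12\|\Delta\|_F^2$ because $\Sigma_0,\Sigma_1\succeq I$. By Pinsker's inequality, the conditional total variation distance is at most $\frac12\|\Delta\|_F$. Finally, $\ft\le M\varphi$ on $A$, so $\E\|\Delta\|_F^2\le\lambda^4m^2M^2/D$ by \eqref{eq:cov}.
\end{proof}

Lemma~\ref{lem:tv} and the method of two fuzzy hypotheses \citep[Chapter 2]{tsybakov} lead to the next two propositions, which are proved in Appendix~\ref{app:lower}. The first says that an independent normal term of variance about $s^k$ can be hidden in $L(X)$. The second holds in every dimension and uses bounded losses only.

\begin{proposition}\label{prop:lower}
Let $g$ belong to any of the three classes. Fix $k\ge1$, $b>0$, and a polynomial $F(y_1,y_2)$ with $\|F\|_2^2+b^2<1$. For the indicator function, assume also that $KF(X)$ has a density bounded by $C_L$. Put $\bar g(u)=\E[g(KF(X)+u)]$. If $m\ll d^{k/2}$, then
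\[
\liminf_{d\to\infty}R(d,m)\ge\tfrac12\big|\E[\bar g(bs^{k/2}\xi)]-\bar g(0)\big|.
\]
\end{proposition}

\begin{proposition}\label{prop:bounded}
Let $g(x)=x^2$, and define $R_{\mathrm b}(d,m)$ as $R(d,m)$ with the supremum restricted to $|H|\le1$. For all $1\le k\le d$, with $D$ and $\beta$ as above,
\[
m\le\frac{\sqrt D}{208\beta^2}\quad\text{implies}\quad R_{\mathrm b}(d,m)\ge\frac{s^k}{104\beta}.
\]
\end{proposition}

\section{Asymptotic Analysis for the Low-Degree Part $L_{\le i}$}\label{sec:low}

For the upper bounds we take $\ft=\varphi$. Given a sequence $m=m(d)$, call a functional of $H$ \emph{estimable} if it has estimators whose MSE tends to zero uniformly over $\|H\|_2\le1$. A fixed linear combination of estimable functionals is estimable. So is any functional that can be approximated arbitrarily well by estimable ones, uniformly in $d$ and $H$.

Let $\bh_j=(-1)^j\nabla^j\varphi/\varphi$ be the Hermite tensor of order $j$, and let $a_j=\E[H(Y)\bh_j(Y)]$. We write $\|\cdot\|$ for the Euclidean norm of a tensor. For every tensor $u$ of order $j$,
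\begin{equation}\label{eq:herm}
H_{(j)}=\frac{\langle a_j,\bh_j\rangle}{j!},\qquad\|a_j\|^2\le j!,\qquad\|\langle u,\bh_j\rangle\|_2^2\le j!\,\|u\|^2 .
\end{equation}

By a \emph{graph} we mean a finite multigraph $\mathcal G$ without loops. Place a copy of $a_j$ at each vertex of degree $j$, attach an index in $\{1,\dots,d\}$ to each edge, multiply the resulting entries, and sum over all indices. Call the result $\mathcal G[H]$. For example, a single edge gives $\|a_1\|^2$ and a triangle gives $\mathrm{tr}(a_2^3)$. Let $e(I)$ be the number of edges with both ends in the vertex set $I$.

\begin{lemma}\label{lem:graph}
Fix a graph $\mathcal G$ and $\kappa\ge0$ such that $e(I)\le\kappa|I|$ for all $I$. If $m\gg d^\kappa$, then $\mathcal G[H]$ is estimable.
\end{lemma}

The moments of $L_{\le i}(X)$ are combinations of graphs with degrees at most $i$, so they are estimable when $m\gg d^{i/2}$. To go beyond moments we introduce further variables. For a polynomial $P$ on $\R^d$ and a standard Brownian motion $(B_t)_{0\le t\le1}$, define
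\[
A_j(t)=\E[\nabla^jP(B_1)\mid B_t],\qquad Q_0=P(B_1),\qquad Q_j=\int_0^1\|A_j(t)\|^2\dd t\quad(j\ge1).
\]
The variable $Q_j$ need not have exponential moments. It does have them on any event where $Q_{j+1}$ is bounded, and $Q_{j}=0$ once $j$ exceeds the degree of $P$. This allows polynomial approximation in one variable at a time.

\begin{lemma}\label{lem:approx}
Fix $i\ge0$, $\delta>0$, and a continuous $\psi:\R\to\R$ of polynomial growth. There are univariate polynomials $p_0,\dots,p_i$, depending only on $(i,\delta,\psi)$, such that
\[
\Big\|\psi(Q_0)-\prod_{j=0}^ip_j(Q_j)\Big\|_2\le\delta
\]
for every $d$ and every polynomial $P$ on $\R^d$ of degree at most $i$ with $\|P\|_2\le1$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:upper}. Together they give the following result.

\begin{proposition}\label{prop:est}
Fix $i\ge0$ and a continuous $\psi$ of polynomial growth.
\begin{enumerate}[label=(\Roman*)]
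\item If $m\gg d^{i/2}$, then $\E[\psi(L_{\le i}(X))]$ is estimable.
\item If $l\ge i$ is fixed and $m\gg d^{(2i+l)/6}$, then $\E[\psi(L_{\le i}(X))L_{(l)}(X)]$ is estimable.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $P=L_{\le i}$. By Lemma~\ref{lem:approx} and $\|L_{(l)}\|_2\le1$, it suffices to treat $\E[\Pi]$ and $\E[\Pi\,L_{(l)}(B_1)]$, where $\Pi$ is a fixed monomial in $Q_0,\dots,Q_i$. By \eqref{eq:mehler} and \eqref{eq:herm},
\[
A_j(t)=\sum_{r=j}^i\frac{s^{r/2}}{(r-j)!}\;a_r\cdot\big(t^{(r-j)/2}\,\bh_{r-j}(B_t/\sqrt t)\big).
\]
Here the dot contracts $r-j$ indices, and the tensor in parentheses is the Wick power of $B_t$ of order $r-j$. Each factor $Q_j$ with $j\ge1$ contains two such sums, contracted along the remaining $j$ indices.

The expectation of a product of Wick products is a sum, over the perfect matchings with no pair inside a single factor, of the products of the covariances \citep[Theorem 3.12]{janson}. Since $\E[B_tB_{t'}^\top]=\min\{t,t'\}I_d$, each pair contracts an index of one tensor with an index of another.
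After integrating over the time variables, $\E[\Pi]$ is therefore a finite linear combination of terms $\mathcal G[H]$ with all degrees at most $i$. The graphs and the coefficients do not depend on $d$ or $H$. For these graphs $e(I)\le i|I|/2$, so Lemma~\ref{lem:graph} gives (I).

In (II), each graph has one more vertex, of degree $l$. We have $e(I)=0$ if $|I|=1$, and $e(I)\le i$ if $|I|=2$. If $|I|\ge3$, then $e(I)\le(i|I|+l-i)/2$. In every case $e(I)\le|I|(2i+l)/6$, and Lemma~\ref{lem:graph} applies again.
\end{proof}

\section{Asymptotic Analysis for the Minimax Error $R(d,m)$}\label{sec:main}

We now combine Propositions~\ref{prop:lower} and~\ref{prop:est}. Fix $k\ge1$, put $P=L_{\le k-1}$, and omit the argument $X$.

\subsection{Quadratic and Hockey-Stick Functions}

If $m\gg d^{(k-1)/2}$, then $\E[g(P)]$ is estimable, and it remains to bound $\rho-\E[g(P)]$.
\begin{itemize}
\item For the quadratic function, $\rho-\E[P^2]=\|L-P\|_2^2\in[0,s^k]$. Adding $s^k/2$ to the estimator of $\E[P^2]$ gives $\limsup R(d,m)\le s^k/2$.
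\item For the hockey-stick function, $g(x)=(x+|x|)/2$ and $\E[L-P]=0$. Hence $|\rho-\E[g(P)]|\le\frac12\|L-P\|_1\le s^{k/2}/2$.
\end{itemize}
If $m\ll d^{k/2}$, we apply Proposition~\ref{prop:lower} with $F=0$ and let $b\uparrow1$. The resulting lower bounds are $\frac12s^k\E[\xi^2]$ and $\frac12s^{k/2}\E[\max\{\xi,0\}]$. Theorem~\ref{thm:stairs} collects these bounds.

\begin{theorem}\label{thm:stairs}
Suppose Assumption~\ref{assm} holds, $k\ge1$ is fixed, and $d^{(k-1)/2}\ll m\ll d^{k/2}$. For the quadratic function,
\[
\lim_{d\to\infty}R(d,m)=\frac{s^k}{2}.
\]
For the hockey-stick function,
\[
\frac{s^{k/2}}{2\sqrt{2\pi}}\le\liminf_{d\to\infty}R(d,m)\le\limsup_{d\to\infty}R(d,m)\le\frac{s^{k/2}}2 .
\]
The upper bounds use only $m\gg d^{(k-1)/2}$, and the lower bounds use only $m\ll d^{k/2}$.
\end{theorem}

In particular, for the quadratic function, $m^*(d,\eps)$ is of exact order $d^{k/2}$ when $s^{k+1}<2\eps<s^k$.

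The same pool recovers the whole loss distribution. Let $W_1$ be the Wasserstein distance, which equals the error in the exceedance probability integrated over all thresholds. It also controls the conditional value-at-risk at every level $\alpha$, with a factor $1/(1-\alpha)$.

\begin{corollary}\label{cor:law}
Suppose Assumption~\ref{assm} holds and $m\gg d^{(k-1)/2}$. There are estimators $\widehat\nu$ of the law $\nu$ of $L(X)$, based on a pool of size $m$, such that $\limsup_d\sup_H\E[W_1(\widehat\nu,\nu)^2]\le s^k$.
\end{corollary}

\begin{proof}
The laws with second moment at most $1$ form a $W_1$-compact set of diameter at most $2$. Choose a finite $\delta$-net in it. For each pair of net points, choose a $1$-Lipschitz $\psi$ that attains their distance in the Kantorovich--Rubinstein formula.

Estimate $\E[\psi(P)]$ for these finitely many $\psi$, and return the net point whose largest discrepancy from the estimates is smallest. With probability tending to one, uniformly in $H$, all estimates are accurate within $\delta$. On this event, a net point nearest to the law of $P$ has discrepancy at most $2\delta$, so it is within $4\delta$ of the returned point. Hence $W_1(\widehat\nu,\nu)\le5\delta+s^{k/2}$. Now let $\delta\to0$ slowly with $d$.
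\end{proof}

By \eqref{eq:learn}, no estimator of the function $L$ reaches $L^2$ accuracy $s^{k/2}$ when $m\ll d^{k-1}$. The distribution thus needs about the square root of the pool that an equally accurate proxy would need.

\subsection{General Smooth Functions}

For a general smooth $g$, replacing $L$ by $P$ leaves the first-order term $\E[g'(P)(L-P)]$. We estimate it one Hermite degree at a time, using a coarser version of $P$ for the higher degrees. For $k\le l<3k$ let $i_l=\lfloor(3k-1-l)/2\rfloor$, which lies in $\{0,\dots,k-1\}$, and put
\[
\rho_k=\E[g(P)]+\sum_{l=k}^{3k-1}\E[g'(L_{\le i_l})L_{(l)}].
\]
Since $2i_l+l\le3k-1$, Proposition~\ref{prop:est} shows that $\rho_k$ is estimable when $m\gg d^{k/2-1/6}$. By Taylor's theorem, the Cauchy--Schwarz inequality and \eqref{eq:mehler},
\begin{align*}
|\rho-\E[g(P)]-\E[g'(P)(L-P)]|&\le C_gs^k/2,\\
|\E[(g'(P)-g'(L_{\le i_l}))L_{(l)}]|&\le C_gs^{(i_l+1+l)/2}\le C_gs^{(3k+l)/4},\\
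|\E[g'(P)(L-L_{\le3k-1})]|=|\E[(g'(P)-g'(0))(L-L_{\le3k-1})]|&\le C_gs^{3k/2}.
\end{align*}
Summing these bounds controls $|\rho-\rho_k|$, and we obtain
\begin{equation}\label{eq:smoothup}
\limsup_{d\to\infty} R(d,m)\le C_g\Big(\frac32+\frac1{1-s^{1/4}}\Big)s^k\qquad\text{if }m\gg d^{k/2-1/6}.
\end{equation}

For the lower bound, consider the real-analytic function $g_s(u)=\E[g(u+\sqrt s\,\xi/2)]$. It is not affine, because Gaussian convolution fixes affine functions and is injective on functions of polynomial growth. Hence $g_s''(u_0)\ne0$ for some $|u_0|\le1/2$.
Apply Proposition~\ref{prop:lower} with $F=u_0+y_1/2$ and $b=1/2$. Then $\bar g(u)=g_s(u_0+u)$, and $\E[\bar g(\sigma\xi)]-\bar g(0)\sim\sigma^2g_s''(u_0)/2$ as $\sigma\to0$. So there is $c_0=c_0(g,s)>0$ such that, for all large $k$,
\begin{equation}\label{eq:smoothlow}
\liminf_{d\to\infty} R(d,m)\ge c_0s^k\qquad\text{if }m\ll d^{k/2}.
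\end{equation}
This argument applies to the hockey-stick and indicator functions as well. In its examples $L(X)$ contains an independent $\cN(0,s/4)$ summand. Assuming a smooth loss density therefore does not remove the curse of dimensionality.

\subsection{The Indicator Function}

Let $2\le q<1+1/s$. Inequality \eqref{eq:nelson} with $p=2$ and $r=(q-1)^{-1/2}$, applied to $\sum_{j\ge k}((q-1)s)^{j/2}H_{(j)}$, gives $\|L-P\|_q\le u:=((q-1)s)^{k/2}$.

Let $\psi$ be $0$ on $(-\infty,-t]$, $1$ on $[t,\infty)$, and linear in between. Then $\psi(P)=g(L)$ unless $|L|\le2t$ or $|L-P|>t$. Hence $|\rho-\E[\psi(P)]|\le4C_Lt+(u/t)^q$. The choice $t=u^{q/(q+1)}$ yields
\begin{equation}\label{eq:indup}
\limsup_{d\to\infty} R(d,m)\le(4C_L+1)\,((q-1)s)^{kq/(2q+2)}\qquad\text{if }m\gg d^{(k-1)/2}.
\end{equation}

For the lower bound, take $b=1/2$ and $F=(y_1^2+y_2^2-2+2s)/6$, so that $\|F\|_2^2\le2/9$. The variable $KF(X)=s(X_1^2+X_2^2)/6$, where $X_1,X_2$ are now coordinates of $X$, is exponential with density at most $3/s$. We have $\bar g(0)=1$ and $1-\E[\bar g(\sigma\xi)]\ge\P(\xi\le-1)(1-e^{-3\sigma/s})$. By Proposition~\ref{prop:lower}, there is $c_1=c_1(s)>0$ such that
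\begin{equation}\label{eq:indlow}
\liminf_{d\to\infty} R(d,m)\ge c_1s^{k/2}\qquad\text{if }m\ll d^{k/2}.
\end{equation}

\subsection{The Optimal Budget Exponent}

Let $\underline\kappa(\eps)$ and $\overline\kappa(\eps)$ be the lower and upper limits of $\log m^*(d,\eps)/\log d$ as $d\to\infty$. If one of the lower bounds above exceeds $\eps$ for some $k$, then $\underline\kappa(\eps)\ge k/2$. If one of the upper bounds is smaller than $\eps$, then $\overline\kappa(\eps)\le k/2$. Solving for $k$ in Theorem~\ref{thm:stairs} and in \eqref{eq:smoothup}--\eqref{eq:indlow} gives our main result.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{assm} holds with $s=\tau/T$ fixed, and let $\ell=\log(1/\eps)/\log(T/\tau)$. As $\eps\to0$, the following hold, with $\cO(1)$ terms that depend only on $g$, $s$ and $C_L$.
\begin{enumerate}
\item For every non-affine $g$ with a bounded second derivative, both $\underline\kappa(\eps)$ and $\overline\kappa(\eps)$ equal $\ell/2+\cO(1)$.
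\item For the hockey-stick function, both equal $\ell+\cO(1)$.
\item For the indicator function, with the density of $L(X)$ bounded by $C_L\ge3/s$,
\[
\ell-\cO(1)\le\underline\kappa(\eps)\le\overline\kappa(\eps)\le\theta(s)\,\ell+\cO(1),\qquad
\theta(s)=\min_{2\le q<1+1/s}\frac{q+1}{q}\cdot\frac{\log s}{\log((q-1)s)} .
\]
\end{enumerate}
In none of the three cases is $m^*(d,\eps)$ bounded by a polynomial in $d$ and $1/\eps$.
\end{theorem}

Taking $q=2$ shows that $\theta(s)\le3/2$. Taking $q=\log(1/s)$ shows that $\theta(s)\to1$ as $s\to0$.

\section{The Canonical Rate with a Dimension-Free Constant}\label{sec:canon}

Risk horizons are usually short, so we now let $s$ vary with $d$. We take $g(x)=x^2$ and $|H|\le1$. The best constant in a guarantee of the form $\mathrm{MSE}\le C/m$, valid for all $m$, is
\[
C^*(d,s)=\sup_{m\ge1}\ m\,R_{\mathrm b}(d,m)^2 .
\]

Let $(e_\alpha)$ be the orthonormal Hermite basis, indexed by multi-indices, so that $\rho=\sum_\alpha s^{|\alpha|}(\int He_\alpha\dd\gamma)^2$. For $m\ge2$ and $u>0$, sample from $\varphi$ and use
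\begin{equation}\label{eq:ustat}
\widehat\rho=\frac1{m(m-1)}\sum_{i\ne j}H(Y_i)H(Y_j)\sum_{\alpha:\,s^{|\alpha|}>u}s^{|\alpha|}e_\alpha(Y_i)e_\alpha(Y_j).
\end{equation}
The bias is at most $u$ in absolute value. Put $\Lambda=(1-s^4)^{-d/2}$, so that $\sum_\alpha s^{4|\alpha|}=\Lambda^2$. Since $|H|\le1$, the kernel of this U-statistic has second moment at most $\sum_{s^{|\alpha|}>u}s^{2|\alpha|}\le\Lambda^2/u^2$. Its conditional mean given one argument has second moment at most $1$. Hoeffding's variance formula gives
\[
\mathrm{MSE}\le u^2+\frac4m+\frac{4\Lambda^2}{m^2u^2},
\]
which is at most $8\Lambda/m$ for $u^2=2\Lambda/m$. For $m=1$ the estimator $0$ satisfies the same bound.

Conversely, Proposition~\ref{prop:bounded} with $m=\lfloor\sqrt D/(208\beta^2)\rfloor$ gives, for an absolute constant $c_2>0$ and all $1\le k\le d$,
\begin{equation}\label{eq:Cstar}
C^*(d,s)\ge c_2\,e^{-8k^2/d}\Big(s^{4k}\binom dk\Big)^{1/2}-1 .
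\end{equation}
(If this $m$ is zero, the right-hand side is negative.) The choice $k=1$ shows that $C^*$ is unbounded whenever $ds^4$ is. If $s\to0$ and $ds^4\to\infty$, take $k=\lfloor ds^4\rfloor$. Then $k^2/d=o(k)$, and Stirling's formula gives $s^{4k}\binom dk\ge(1-k/d)^kk^k/k!=e^{k(1+o(1))}$. We have proved the following.

\begin{theorem}\label{thm:canon}
Suppose Assumption~\ref{assm} holds, $g(x)=x^2$ and $|H|\le1$.
\begin{enumerate}
\item For all $d$ and $s$, $C^*(d,s)\le8(1-s^4)^{-d/2}$.
\item On any set of pairs $(d,s)$ with $s\le1/2$, $C^*(d,s)$ is bounded if and only if $ds^4$ is bounded.
\item If $s\to0$ and $ds^4\to\infty$, then $\log C^*(d,s)=(1+o(1))\,ds^4/2$.
\end{enumerate}
\end{theorem}

By \eqref{eq:gns}, the GNS estimator violates $\mathrm{MSE}\le C/m$ for all $m<((1-s)^{-d/2}-1)^2/C$. Its constant can therefore stay bounded only if $ds$ does.
As an illustration, take the ratio $s=3/50$ from the first experiment of \cite{zhang}, with $d=500$ and $m=10^6$. The worst-case bias of GNS exceeds $5$ for every positive sampling density, although $\rho\in[0,1]$. The RMSE of \eqref{eq:ustat} is below $0.003$.

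\section{Conclusions}\label{sec:concl}

For black-box terminal losses in the Black--Scholes model, we have separated the cost of recycling from the cost of likelihood ratio weighting. The exponential dependence on $d$ belongs to the weighting and can be removed. A dependence of the form $d^{\Theta(\log(1/\eps))}$ belongs to the i.i.d.\ pool itself, and no sampling density or estimator removes it.

These are worst-case statements. They are consistent with the fixed-model theorems of \cite{zhang}, and they do not restrict procedures that exploit known structure, such as a decomposition of the portfolio into single-asset options. We have not determined the exact exponent for the indicator function. Also, unlike \eqref{eq:ustat}, the estimators built from Lemma~\ref{lem:approx} come without explicit constants, and we do not claim that they are practical.

\begin{thebibliography}{99}\small
\bibitem[Assaad(2026)]{assaad} O.~J. Assaad. Weak limits of multiple Wiener integrals: representation, extraction, and realization. arXiv:2608.12492, 2026.
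\bibitem[Berg(1988)]{berg} C.~Berg. The cube of a normal distribution is indeterminate. \emph{Ann. Probab.}, 16:910--913, 1988.
\bibitem[Bickel and Ritov(1988)]{bickel} P.~J. Bickel and Y.~Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50:381--393, 1988.
\bibitem[Broadie et~al.(2015)]{broadie} M.~Broadie, Y.~Du, and C.~C. Moallemi. Risk estimation via regression. \emph{Oper. Res.}, 63:1077--1097, 2015.
\bibitem[Chatterjee and Diaconis(2018)]{chatterjee} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28:1099--1135, 2018.
\bibitem[De and Servedio(2014)]{de} A.~De and R.~A. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. In \emph{Proc. STOC}, 2014.
\bibitem[Diaconis and Freedman(1984)]{diaconis} P.~Diaconis and D.~Freedman. Asymptotics of graphical projection pursuit. \emph{Ann. Statist.}, 12:793--815, 1984.
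\bibitem[Dicker(2014)]{dicker} L.~H. Dicker. Variance estimation in high-dimensional linear models. \emph{Biometrika}, 101:269--284, 2014.
\bibitem[Feng et~al.(2022)]{fengliuzhang} B.~Feng, G.~Liu, and K.~Zhang. Portfolio risk measurement via stochastic mesh with average weight. In \emph{Proc. Winter Simulation Conference}, 2022.
\bibitem[Feng and Song(2020)]{fengsong} M.~B. Feng and E.~Song. Efficient nested simulation experiment design via the likelihood ratio method. arXiv:2008.13087, 2020.
\bibitem[Ghorbani et~al.(2021)]{ghorbani} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 49:1029--1054, 2021.
\bibitem[Giles and Haji-Ali(2019)]{giles} M.~B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA J. Uncertain. Quantif.}, 7:497--525, 2019.
\bibitem[Gordy and Juneja(2010)]{gordy} M.~B. Gordy and S.~Juneja. Nested simulation in portfolio risk measurement. \emph{Management Sci.}, 56:1833--1848, 2010.
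\bibitem[Herry et~al.(2024)]{herry} R.~Herry, D.~Malicet, and G.~Poly. Limit distributions for polynomials with independent and identically distributed entries. arXiv:2412.06749, 2024.
\bibitem[Hong et~al.(2017)]{hong} L.~J. Hong, S.~Juneja, and G.~Liu. Kernel smoothing for nested estimation with application to portfolio risk measurement. \emph{Oper. Res.}, 65:657--673, 2017.
\bibitem[Janson(1997)]{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Kallenberg and Sztencel(1991)]{kallenberg} O.~Kallenberg and R.~Sztencel. Some dimension-free features of vector-valued martingales. \emph{Probab. Theory Related Fields}, 88:215--247, 1991.
\bibitem[Kong and Valiant(2017)]{kong17} W.~Kong and G.~Valiant. Spectrum estimation from samples. \emph{Ann. Statist.}, 45:2218--2247, 2017.
\bibitem[Kong and Valiant(2018)]{kong18} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626, 2018.
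\bibitem[Kunisky et~al.(2024)]{kunisky} D.~Kunisky, C.~Moore, and A.~S. Wein. Tensor cumulants for statistical inference on invariant distributions. In \emph{Proc. FOCS}, 2024.
\bibitem[Nguyen(2027)]{nguyen} S.~P. Nguyen. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848, 2027.
\bibitem[Tsybakov(2009)]{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Verzelen and Villers(2010)]{verzelen} N.~Verzelen and F.~Villers. Goodness-of-fit tests for high-dimensional Gaussian linear models. \emph{Ann. Statist.}, 38:704--752, 2010.
\bibitem[Zhang et~al.(2022)]{zhang} K.~Zhang, B.~M. Feng, G.~Liu, and S.~Wang. Sample recycling for nested simulation with application in portfolio risk measurement. arXiv:2203.15929, 2022.
\end{thebibliography}

\appendix
\section{Proofs for results in Section~\ref{sec:lower}}\label{app:lower}

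\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix a recycling procedure for each $d$, and let $R_d$ be its worst-case RMSE. Carry out the construction of Section~\ref{sec:lower} in the last $d-2$ coordinates, using the marginal sampling density of these coordinates. Choose $\lambda=M\to\infty$ so slowly that $M^3m/\sqrt D\to0$. Then choose $\eta\to0$ fast enough for Lemma~\ref{lem:tv} to apply. Define
\[
H^i=F+bV^i/\lambda,\qquad i=0,1 .
\]
Given the last $d-2$ coordinates of the $Y_j$, their first two coordinates are independent of $V^i$, with a law that does not depend on $i$. So the total variation distance between the laws of the data under $H^0$ and $H^1$ tends to $0$.

Firstly, we check admissibility. By \eqref{eq:cov} we have $\|v-1\|_2^2\le\beta-1\to0$. Using also $\gamma(A^c)\le1/M$ and $(\sqrt x-1)^2\le|x-1|$, we get
\begin{align*}
\E\|V^1/\lambda-G\|_2^2&\le\int_{A^c}v\dd\gamma+\lambda^{-2}\le\sqrt{\beta/M}+\lambda^{-2}\to0,\\
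\E\|V^0/\lambda-N\|_2^2&\le M^{-1}+\lambda^{-2}+\|v-1\|_1\to0 .
\end{align*}
The variables $\|G\|_2^2$ and $\|N\|_2^2$ have mean $1$ and variances at most $2/D$ and $2\eta$. Moreover, $\int G\dd\gamma=0$ and $\E(\int N\dd\gamma)^2\le\eta$. As $F$ and $V^i$ depend on disjoint sets of coordinates, it follows that $\|H^i\|_2^2\to\|F\|_2^2+b^2<1$ in probability.
For each realization of $V^i$, the variable $KH^i(X)$ is the sum of $KF(X)$ and an independent term, so any density bound for $KF(X)$ is preserved. Thus $H^i$ is admissible with probability tending to one.

Secondly, we find the limit of $\rho(H^i)=\int\bar g(bKV^i/\lambda)\dd\gamma$. For all three classes of risk functions, there is a constant $C$ with
\[
|\bar g(u)-\bar g(u')|\le C|u-u'|(1+|u|+|u'|).
\]
For the indicator function this follows from the density bound. Since $K$ is a contraction on $L^2(\gamma)$, the estimates above and \eqref{eq:noise} give, in probability,
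\[
\rho(H^0)\to r_0:=\bar g(0),\qquad \rho(H^1)-\int\bar g(bs^{k/2}G)\dd\gamma\to0 .
\]
For the last integral we use the two-copy argument of \cite{diaconis}. Let $Z,Z'$ be independent with law $\gamma$. Given $(Z,Z')$, the pair $(G(Z),G(Z'))$ is centered Gaussian. By \eqref{eq:cov}, its covariance matrix tends to the identity in probability. Hence, for bounded continuous $\psi$, the first two moments of $\int\psi(G)\dd\gamma$ tend to $\E[\psi(\xi)]$ and $(\E[\psi(\xi)])^2$. So $\int\psi(G)\dd\gamma\to\E[\psi(\xi)]$ in probability. Since $\E[G(Z)^4]\le3\beta$, truncation extends this to continuous $\psi$ of quadratic growth. Therefore $\rho(H^1)\to r_1:=\E[\bar g(bs^{k/2}\xi)]$ in probability.

Lastly, let $\widetilde\rho$ be the projection of $\widehat\rho$ on the interval between $r_0$ and $r_1$, and let $\E_i$ denote expectation when $H=H^i$. For every $\delta>0$, the two previous steps give $\E_i[(\widetilde\rho-r_i)^2]\le(R_d+\delta)^2+o(1)$. On the other hand, $(x-r_0)^2+(x-r_1)^2\ge(r_1-r_0)^2/2$ for all $x$. Since $\widetilde\rho$ is bounded and the total variation distance vanishes,
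\[
\E_0[(\widetilde\rho-r_0)^2]+\E_1[(\widetilde\rho-r_1)^2]\ge\tfrac12(r_1-r_0)^2-o(1).
\]
Thus $\liminf R_d\ge|r_1-r_0|/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Fix a procedure, and let $R'$ be its worst-case RMSE over $|H|\le1$. Take $\lambda=1$, $M=4\beta$ and $H^i=\sgn V^i$, with $\sgn0=0$. By Lemma~\ref{lem:tv}, for small $\eta$ the two laws of the data are within $4\beta m/\sqrt D\le1/(52\beta)$ in total variation.

Put $\omega(H)=\min\{1,\rho(H)/s^k\}$. Since $H^0=\1_A\sgn N$, inequality \eqref{eq:noise} shows that $\E[\omega(H^0)]\to0$ as $\eta\to0$.

Let $J=\int H^1G\dd\gamma$. The operator $K$ is self-adjoint and $KG=s^{k/2}G$, so $\rho(H^1)=\|KH^1\|_2^2\ge s^kJ^2/\|G\|_2^2$. Also $J^2\le\|G\|_2^2$ and $\E\|G\|_2^2=1$. By the Cauchy--Schwarz inequality,
\[
\E[\omega(H^1)]\ge\E\big[J^2/\|G\|_2^2\big]\ge(\E J)^2=\frac2\pi\Big(\int_A\frac{v}{\sqrt{1+v}}\dd\gamma\Big)^2 .
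\]
The last equality holds because $G(y)$ and $N(y)$ are independent centered normal variables with variances $v(y)$ and $1$. Now $\int_Av\dd\gamma\ge1-\sqrt{\beta/M}=1/2$, and H\"older's inequality gives
\[
\frac12\le\Big(\int_A\frac{v}{\sqrt{1+v}}\dd\gamma\Big)^{2/3}\Big(\int v(1+v)\dd\gamma\Big)^{1/3}.
\]
As $\int v(1+v)\dd\gamma\le2\beta$, the first integral is at least $1/(4\sqrt\beta)$. Hence $\E[\omega(H^1)]\ge1/(8\pi\beta)\ge1/(26\beta)$.

The projection of $\widehat\rho/s^k$ on $[0,1]$ estimates $\omega(H)$ with mean absolute error at most $R'/s^k$. Its expectations under $H^0$ and $H^1$ differ by at most $1/(52\beta)$. Letting $\eta\to0$, we obtain $1/(26\beta)\le2R'/s^k+1/(52\beta)$, which is the claim.
\end{proof}

\section{Proofs for results in Section~\ref{sec:low}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Let the vertices be $1,\dots,r$, with degrees $j_1,\dots,j_r$. Write $\mathcal G(u_1,\dots,u_r)$ for the contraction of symmetric tensors $u_i$ of order $j_i$ along the graph. Constants $C$ below depend only on $\mathcal G$.

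By the Cauchy--Schwarz inequality, contracting two tensors along any set of indices gives a tensor whose norm is at most the product of their norms. Because $\mathcal G$ has no loops, we can add vertices one at a time using only such contractions. So the contraction of the tensors on any set of vertices, along the edges inside that set, has norm at most the product of their norms.

Firstly, we truncate. Put $M=(m/d^\kappa)^{1/4}\to\infty$ and $H'=H\1\{|H|\le M\}$, and let $a_j'$ be the Hermite tensors of $H'$. We have $\|H-H'\|_{4/3}\le M^{-1/2}$. By H\"older's inequality, \eqref{eq:nelson} and \eqref{eq:herm},
\[
\|a_j-a_j'\|=\sup_{\|u\|=1}\int(H-H')\langle u,\bh_j\rangle\dd\gamma\le M^{-1/2}\,3^{j/2}\sqrt{j!}\,.
\]
Multilinearity now gives $|\mathcal G[H]-\mathcal G[H']|\le CM^{-1/2}$.

Secondly, we estimate $\mathcal G[H']$ without bias. The estimator is the average of
\[
\Psi(y_1,\dots,y_r)=\mathcal G\big(H'(y_1)\bh_{j_1}(y_1),\dots,H'(y_r)\bh_{j_r}(y_r)\big)
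\]
over all ordered $r$-tuples of distinct pool members, where $y_1,\dots,y_r$ now denote points of $\R^d$. For a vertex set $I$, integrating out the arguments outside $I$ gives
\[
\Psi_I=\Big\langle W_I,\bigotimes_{i\in I}\bh_{j_i}(y_i)\Big\rangle\prod_{i\in I}H'(y_i).
\]
Up to the order of its indices, $W_I$ is the tensor product of $e(I)$ identity matrices and the contraction of the tensors $a'_{j_i}$, $i\notin I$. Hence $\|W_I\|^2\le Cd^{e(I)}$. Applying \eqref{eq:herm} in each argument gives $\|\Psi_I\|_2^2\le C(M^2d^\kappa)^{|I|}$.

Suppose two tuples have exactly $t\ge1$ pool members in common, placed at the vertex sets $I$ and $I'$. The two values of $\Psi$ are conditionally independent given these members, so their covariance is at most $\|\Psi_I\|_2\|\Psi_{I'}\|_2\le C(M^2d^\kappa)^t$. Such pairs make up a fraction at most $Cm^{-t}$ of all pairs of tuples, and disjoint tuples are independent. The variance of the estimator is therefore at most
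\[
C\sum_{t=1}^r(M^2d^\kappa/m)^t=C\sum_{t=1}^rM^{-2t}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
All bounds in this proof are uniform in $d$ and $P$. We begin with two properties of the variables $Q_j$.

\begin{enumerate}[label=(\Roman*)]
\item \emph{All moments of all $Q_j$ are bounded.} For $Q_0$ this follows from \eqref{eq:nelson}. For every $j\ge0$,
\[
\E\|A_j(t)\|^2\le\E\|\nabla^jP(B_1)\|^2=\sum_{r=j}^i\frac{r!}{(r-j)!}\|P_{(r)}\|_2^2\le i!\,.
\]
Each entry of $A_j(t)$ is a Gaussian polynomial of degree at most $i$. So \eqref{eq:nelson} and Minkowski's inequality give $\|Q_j\|_q\le(2q-1)^i\,i!$ for $j\ge1$ and $q\ge1$.

\item \emph{For $0\le j\le i$ and $z>0$, there is $c>0$ such that $\E[e^{c|Q_j|}\1\{Q_{j+1}\le z\}]$ is bounded.} We use the dimension-free martingale inequality of \cite{kallenberg}, and include the short derivation.

Let $Z_t=A_j(t)-A_j(0)$ and $Z^*=\sup_{t\le1}\|Z_t\|$. By It\^o's formula, $\mathrm dZ_t=A_{j+1}(t)\cdot\mathrm dB_t$. For $\mu>0$, the Hessian of $u\mapsto\cosh(\mu\|u\|)$ is at most $\mu^2\cosh(\mu\|u\|)$ times the identity, because $\sinh x\le x\cosh x$ for $x\ge0$. Hence
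\[
\cosh(\mu\|Z_t\|)\exp\Big(-\frac{\mu^2}2\int_0^t\|A_{j+1}(t')\|^2\dd t'\Big)
\]
is a positive supermartingale that starts at $1$. The maximal inequality with $\mu=x/z$ gives
\[
\P(Z^*\ge x,\ Q_{j+1}\le z)\le2e^{-x^2/(2z)},\qquad x>0 .
\]
Since $\|A_j(0)\|^2\le i!$, we have $|Q_j|\le1+(\sqrt{i!}+Z^*)^2$, and the claim follows.
\end{enumerate}

We also need the classical weighted approximation theorem of Bernstein: for $c>0$, the functions $p(x)e^{-c|x|}$, with $p$ a polynomial, are dense in $C_0(\R)$. Indeed, suppose a finite signed measure $\nu$ annihilates them. Then the Fourier transform of $e^{-c|x|}\nu(\mathrm dx)$ is analytic in a strip and has all derivatives zero at the origin, so $\nu=0$.

We now choose the polynomials one at a time. Put $\psi_0=\psi$. Suppose that $0\le j\le i$, and that we have chosen $p_0,\dots,p_{j-1}$ and a continuous $\psi_j$ of polynomial growth. Write
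\[
\Pi_j=\prod_{r<j}p_r(Q_r),\qquad\Phi_j=\Pi_j\,\psi_j(Q_j).
\]
By (I), $\|\Pi_j\|_4$ and $\|\Phi_j\|_4$ are bounded. Let $\psi_{j+1}:\R\to[0,1]$ be continuous, equal to $1$ on $[-z/2,z/2]$, and zero outside $[-z,z]$. By (I), we can fix $z$ so large that
\[
\|\Phi_j-\Phi_j\psi_{j+1}(Q_{j+1})\|_2\le\|\Phi_j\|_4\,\P(Q_{j+1}>z/2)^{1/4}\le\frac{\delta}{2(i+1)} .
\]
Take $c$ from (II) for this $z$. For any $\delta'>0$ there is a polynomial $p_j$ with $|\psi_j(x)-p_j(x)|\le\delta'e^{c|x|/4}$ on $\R$. This defines $\Phi_{j+1}=\Pi_j\,p_j(Q_j)\,\psi_{j+1}(Q_{j+1})$. For small enough $\delta'$,
\[
\|\Phi_j\psi_{j+1}(Q_{j+1})-\Phi_{j+1}\|_2\le\delta'\,\|\Pi_j\|_4\,\big(\E[e^{c|Q_j|}\1\{Q_{j+1}\le z\}]\big)^{1/4}\le\frac{\delta}{2(i+1)} .
\]
None of these choices depends on $d$ or $P$. After $i+1$ steps we have $\|\Phi_0-\Phi_{i+1}\|_2\le\delta$. Finally, $\Phi_0=\psi(Q_0)$, and $\Phi_{i+1}=\prod_{j\le i}p_j(Q_j)$ because $Q_{i+1}=0$ and $\psi_{i+1}(0)=1$.
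\end{proof}

\end{document}
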